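\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Reals{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cQ{\mathcal{Q}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Majorizing Measures, Decision Trees,\\ and the Cost of Simple Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majorizing measure theorem can be read as a coding theorem: every compact set $T\subset\Reals^n$ has a multiscale variable-length code whose chaining cost is comparable to the Gaussian width of $T$. This paper determines what is lost when each bit must be the outcome of a simple test. If the tests are balls and halfspaces, the worst-case loss is a factor of order $\sqrt{\log n}$. For large $n$, no classes of tests fixed in advance of $T$ improve on this order, as long as the class used for the $m$th bit has VC dimension at most $\max\{n^{O(1)},2^{m/\log(2m)}\}$. More generally, for every nondecreasing budget $V(m)\ge n$, we prove a lower bound for all classes of VC dimension at most $V(m)$, and match it up to an absolute constant using unions of $V(m)$ balls.
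\end{abstract}

\section{Introduction}

Let $T$ be a compact subset of $\Reals^n$, $n\ge2$, with at least two points, and let
\begin{align*}
G(T):=\E\Big[\sup_{t\in T}\langle g,t\rangle\Big],
\end{align*}
where $g$ is a standard Gaussian vector. Suppose that each $t\in T$ is described by a binary sequence $f(t)$, and let $\ell(t,\eps)$ be the number of initial bits needed to confine $t$ to a subset of $T$ of diameter at most $\eps$. Following Maurer \cite{Maurer}, the theorem of Fernique \cite{Fernique} and Talagrand \cite{Tal87} can be written as
\begin{align}\label{eq:mm}
G(T)\asymp\inf_f\sup_{t\in T}\sigma_f(t),\quad
\sigma_f(t):=\int_0^\infty\!\!\sqrt{\ell(t,\eps)}\,\mathrm{d}\eps.
\end{align}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\log$ is the binary logarithm.

Chu and Raginsky \cite[Thm.~6]{CR} obtained codes achieving \eqref{eq:mm} from a greedy partitioning scheme. At each scale, a point is assigned to the first ball in a list that contains it, and its position $i$ in the list is recorded with about $2\log i$ bits. The number of balls examined is thus exponential in the number of bits produced. By contrast, tree-structured vector quantizers \cite{GG} and vantage-point trees \cite{Yianilos} examine one halfspace or one ball per bit. It is natural to ask whether the coding theorem of \cite{CR} can be strengthened to encoders of this kind.

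Later work has produced rate-distortion and Bayesian proofs of the majorizing measure theorem \cite{Liu,Zadik}, as well as pointwise and finite-temperature variants \cite{Xu,CR26}. Near-optimal chaining trees can also be computed in polynomial time from a list of the points of $T$ \cite{BDOS}. To our knowledge, none of these results restricts the tests. Results on simple measurements, in turn, treat one resolution at a time. The low $M^*$ estimate \cite{PT} says that $m$ random linear measurements determine every $t\in T$ to within $O(G(T)/\sqrt m)$; see \cite{PV,BFNPW} for results on binary measurements. Summing such a bound over scales loses a factor of $\log n$ in \eqref{eq:mm}, as Dudley's entropy integral can.

In this paper, we show that the optimal loss for balls and halfspaces is of order $\sqrt{\log n}$. The upper bound comes from a version of \eqref{eq:mm} in which the contributions of the scales are added in $\ell_2$ rather than in $\ell_1$ (Theorem~\ref{thm:balls}). The main result is a lower bound for arbitrary classes of tests, fixed in advance of $T$, in terms of their VC dimensions (Theorem~\ref{thm:lower}). Together with Theorem~\ref{thm:unions}, it determines the whole trade-off for unions of balls. For example, if the $m$th bit may test a union of $\max\{n,2^{\alpha m}\}$ balls, $0<\alpha\le1$, then the optimal loss is of order
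\begin{align*}
\min\big\{\alpha^{-1/2},\sqrt{\log n}\big\}.
\end{align*}
In this sense, the exponential search in \cite{CR} cannot be avoided.

\section{Preliminaries}

\subsection{Tree codes on subsets of $\Reals^n$}

A \textit{tree code} $f$ assigns a set $Q_v\subseteq\Reals^n$, called a \textit{test}, to every string $v\in\{0,1\}^*$. Let $f^0(t)$ be the empty string, and let $f^m(t)$ be the string $v=f^{m-1}(t)$ followed by the bit $\mathbf 1\{t\in Q_v\}$. For $t\in T$, put
\begin{align*}
A_m(t)&:=\{s\in T:f^m(s)=f^m(t)\},\\
\Delta_m(t)&:=\diam A_m(t),
\end{align*}
and $\ell(t,\eps):=\inf\{m:\Delta_m(t)\le\eps\}$. Then
$\sigma_f(t)=\sum_{m\ge0}(\sqrt{m+1}-\sqrt m)\Delta_m(t)$. In terms of
\begin{align*}
a_k(t):=2^{k/2}\Delta_{2^k}(t),\qquad k\ge0,
\end{align*}
grouping this sum into dyadic blocks gives
\begin{align}\label{eq:dyadic}
\frac14\sum_{k\ge0}a_k(t)\le\sigma_f(t)\le\diam T+\sum_{k\ge0}a_k(t).
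\end{align}

Let $\cQ=(\cQ_m)_{m\ge1}$ be a sequence of nonempty classes of subsets of $\Reals^n$. We call $f$ a \textit{$\cQ$-code} if the test producing the $m$th bit always belongs to $\cQ_m$. The choice of that test may depend in any way on $T$ and on the earlier bits. The \textit{loss} of $\cQ$ is
\begin{align*}
\kappa(\cQ):=\sup_T\ \inf_{\cQ\text{-codes }f}\ \sup_{t\in T}\frac{\sigma_f(t)}{G(T)},
\end{align*}
where $T$ ranges over the compact subsets of $\Reals^n$ with at least two points. We write $B(y,\rho)$ for a closed Euclidean ball, and \textit{we count closed halfspaces as balls}. A \textit{ball code} is one in which every test is a ball.

Tree codes are interchangeable with the admissible sequences of variable-length codes in \cite{CR}. Let $\diam T=1$, and let $\cC$ be such a sequence, with resolutions $r^{-k}$, $r\ge2$, and codelengths $\ell_k(t)$. Its cost is $\sigma_\cC(t)=\sum_{k>0}r^{-k+1}\sqrt{\ell_k(t)}$. Taking the codes prefix-free and concatenating them gives a tree code $f$ with $\ell(t,2r^{-k})\le\sum_{j\le k}\ell_j(t)$, so
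\begin{align*}
\sigma_f(t)\le\sum_{k>0}2r^{-k+1}\sum_{j\le k}\sqrt{\ell_j(t)}\le4\sigma_\cC(t).
\end{align*}
If the classes $\cQ_m$ increase with $m$, and each code in $\cC$ is computed by a decision tree whose $m$th test lies in $\cQ_m$, then $f$ is a $\cQ$-code. Our lower bounds therefore apply to $\sigma_\cC$ for such sequences. Conversely, if $\sigma_f$ is finite, Maurer's truncation of $f(t)$ after $\ell(t,r^{-k})$ bits gives an admissible sequence with $\sigma_\cC\le2r\sigma_f$.

A \textit{budget} is a nondecreasing function $V:\{1,2,\dots\}\to[n,\infty)$. Its \textit{index} $h(V)$ is the largest integer $h\ge0$ such that
\begin{align}\label{eq:index}
h\log V(m)\le m
\end{align}
holds for at least $h$ powers of two $m\le n$. Thus $h(V)\le1+\log n$, and the index is large when the budget is far from exponential at many scales.

\subsection{Some facts about Gaussian vectors and VC classes}

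We use the majorizing measure theorem in the following form \cite[Thm.~2.4.1]{Tal14}, obtained by choosing nested sets of representatives of an admissible sequence of partitions. There are sets $T_0\subseteq T_1\subseteq\dots\subseteq T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$, such that the distances $d_k(t):=d(t,T_k)$ satisfy
\begin{align}\label{eq:nets}
\sum_{k\ge0}2^{k/2}d_k(t)\lesssim G(T),\qquad t\in T.
\end{align}
Let $\pi_k(t)$ be a point of $T_k$ nearest to $t$. Ties are always broken by a fixed order.

We recall that $\diam T\le\sqrt{2\pi}\,G(T)\le3G(T)$, and that $G(C)\le\rho\sqrt{2\ln|C|}$ for finite $C\subset B(0,\rho)$. We also use the standard tail bounds
\begin{align}
\Pr\big[\chi^2_N\notin[N/4,4N]\big]&\le2e^{-N/4},\label{eq:chi}\\
\Pr\big[\|g\|\ge\sqrt n+u\big]&\le e^{-u^2/2},\quad u\ge0,\label{eq:norm}
\end{align}
and Anderson's inequality $\Pr[\|g-y\|<\rho]\le\Pr[\|g\|<\rho]$.

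By the Sauer--Shelah lemma, a class of VC dimension at most $D$ has at most $(N+1)^D$ traces on an $N$-point set. Balls have VC dimension at most $n+2$, since they have the form $\{\phi\ge0\}$ with $\phi$ in a fixed vector space of that dimension. Hence unions of at most $N$ balls have VC dimension at most $2(n+2)N\log(3N)$ \cite[Lemma~3.2.3]{BEHW}.

\section{The upper bound and an extension}

The encoder will quantize random projections of its current error. The quantizer is elementary.

\begin{lemma}\label{lem:quant}
Let $\eps>0$. Given $x\in\Reals^N$, one can determine a vector $\hat x$ with $\|x-\hat x\|\le\eps$ by at most $N(2+\|x\|/\eps)$ adaptive tests of the form $x_i\ge\theta$ or $x_i\le\theta$.
\end{lemma}
\begin{proof}
Let $\delta=\eps/\sqrt N$. For each $i$, test the sign of $x_i$, and then test $|x_i|\ge\delta$, $|x_i|\ge2\delta,\dots$ until the answer is negative. This determines each coordinate to within $\delta$ and takes at most $2N+\|x\|_1/\delta\le N(2+\|x\|/\eps)$ tests.
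\end{proof}

The next lemma uses a standard chaining argument for random projections (see, e.g., \cite{KM}). The square-function bound \eqref{eq:sq} results from applying it to all the matrices at once.

\begin{lemma}\label{lem:matrices}
Let $\mu$ be a Borel probability measure on $T$. There are matrices $W_k$, $k\ge1$, with $20\cdot2^k$ nonzero rows and $n$ columns, such that
\begin{align}\label{eq:JL}
\tfrac12\|z\|\le\|W_kz\|\le2\|z\|,\qquad z\in T_k-T_k,
\end{align}
and such that $\xi_k(t):=\|W_k(t-\pi_k(t))\|$ satisfies
\begin{align}
\sup_{t\in T}\sum_{k\ge1}2^k\xi_k^2(t)&\lesssim G^2(T),\label{eq:sq}\\
\int\sum_{k\ge1}2^{k/2}\xi_k\,\mathrm{d}\mu&\lesssim G(T).\label{eq:avg}
\end{align}
\end{lemma}
\begin{proof}
Take the $W_k$ independent, with independent centered Gaussian entries of variance $1/(20\cdot2^k)$. For fixed $z\ne0$, the variables $20\cdot2^k\|W_kz\|^2/\|z\|^2$ are independent and chi-square with $20\cdot2^k$ degrees of freedom. Apply \eqref{eq:chi} to these variables and to their partial sums, and note that $|T_{j+1}-T_{j+1}|\le2^{2^{j+2}}$. Outside an event of probability at most
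\begin{align*}
\sum_{j\ge1}4\cdot2^{2^{j+2}}e^{-5\cdot2^j}<\frac12,
\end{align*}
we have \eqref{eq:JL} for all $k$, and also, for all $j\ge1$,
\begin{align*}
\sum_{k=1}^j2^k\|W_kz\|^2\le8\cdot2^j\|z\|^2,\quad z\in T_{j+1}-T_{j+1}.
\end{align*}
Fix $t$ and put $z_j=\pi_{j+1}(t)-\pi_j(t)$. Then $\|z_j\|\le2d_j(t)$ and $t-\pi_k(t)=\sum_{j\ge k}z_j$. By Minkowski's inequality,
\begin{align*}
\Big(\sum_{k\ge1}2^k\xi_k^2(t)\Big)^{1/2}
&\le\sum_{j\ge1}\Big(\sum_{k=1}^j2^k\|W_kz_j\|^2\Big)^{1/2}\\
&\le2\sqrt8\sum_{j\ge1}2^{j/2}d_j(t),
\end{align*}
so \eqref{eq:sq} follows from \eqref{eq:nets}. Finally, $\E[\xi_k(t)]\le d_k(t)$. By \eqref{eq:nets} and Markov's inequality, \eqref{eq:avg} holds with probability at least $3/4$. Some realization therefore has all three properties.
\end{proof}

\begin{theorem}\label{thm:balls}
Every compact $T\subset\Reals^n$ has a ball code $f$ such that, for all $t\in T$,
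\begin{align}\label{eq:main_upper}
\sum_{k\ge0}a_k^2(t)\lesssim G^2(T),\qquad\sum_{k:\,2^k>n}a_k(t)\lesssim G(T).
\end{align}
In particular, $\sup_t\sigma_f(t)\lesssim\sqrt{\log n}\,G(T)$. Given a Borel probability measure $\mu$ on $T$, the code can be chosen so that, in addition, $\int\sigma_f\,\mathrm{d}\mu\lesssim G(T)$.
\end{theorem}
\begin{proof}
Rescale so that $G(T)=1$, and let $K=\lceil\log n\rceil$. The encoder works in rounds. After round $k$, the bits produced so far determine $y_k\in\Reals^n$ and $\rho_k>0$ with $\|t-y_k\|\le\rho_k$, and $y_k\in T_k$ if $k\le K$. Initially $T_0=\{y_0\}$ and $\rho_0=3$. We drop the argument $t$ from $d_k$ and $\xi_k$.

In round $k\le K$, apply Lemma~\ref{lem:quant} to $x=W_k(t-y_{k-1})$ with $\eps=\rho_{k-1}/16$. These tests are halfspaces in $t$. Allow the procedure at most $82\cdot20\cdot2^k$ tests.

If it does not finish, then Lemma~\ref{lem:quant} and \eqref{eq:JL} give
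\begin{align*}
5\rho_{k-1}<\|x\|&\le\xi_k+2\|\pi_k(t)-y_{k-1}\|\\
&\le\xi_k+2d_k+2\rho_{k-1}.
\end{align*}
Thus $\rho_{k-1}\le\xi_k+d_k$, and we set $y_k=y_{k-1}$.

If it finishes, let $y_k$ minimize $\|W_k(y-y_{k-1})-\hat x\|$ over $y\in T_k$. The value at $y=\pi_k(t)$ is at most $\xi_k+\rho_{k-1}/16$. By the triangle inequality and \eqref{eq:JL}, $\|y_k-\pi_k(t)\|\le4\xi_k+\rho_{k-1}/4$. In both cases,
\begin{align*}
\|t-y_k\|\le d_k+4\xi_k+\rho_{k-1}/4.
\end{align*}
To end the round, test the balls $B(y_k,3\cdot2^{-i})$, $1\le i\le k$. Let $\rho_k$ be the smallest of the numbers $3\cdot2^{-i}$, $0\le i\le k$, that is at least $\|t-y_k\|$. It exists because $\diam T\le3$, and
\begin{align*}
\rho_k\le\rho_{k-1}/2+2d_k+8\xi_k+3\cdot2^{-k}.
\end{align*}

In round $k>K$, apply Lemma~\ref{lem:quant} to $x=t-y_{k-1}$ with $\eps=\rho_{k-1}/2$. This takes at most $4n$ tests. Set $y_k=y_{k-1}+\hat x$ and $\rho_k=\rho_{k-1}/2$.

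Now put $\beta_k=2^{k/2}\rho_k$. Let $b_0=3$, let
\begin{align*}
b_k=2^{k/2}\big(2d_k+8\xi_k+3\cdot2^{-k}\big),\qquad1\le k\le K,
\end{align*}
and let $b_k=0$ for $k>K$. We have shown that $\beta_k\le\beta_{k-1}/\sqrt2+b_k$. Hence $\beta_k\le\sum_{j\le k}2^{-(k-j)/2}b_j$, and $\|\beta\|_p\le4\|b\|_p$ for $p=1,2$. By \eqref{eq:nets}, \eqref{eq:sq} and \eqref{eq:avg},
\begin{align*}
\|\beta\|_2\lesssim1,\quad\sum_{k>K}\beta_k\le3\beta_K\lesssim1,\quad\int\|\beta\|_1\,\mathrm{d}\mu\lesssim1.
\end{align*}
The first $k$ rounds use at most $2^{k+12}$ tests, so $A_{2^{k+12}}(t)\subseteq B(y_k,\rho_k)$ and $a_{k+12}(t)\le2^7\beta_k$. Also, $a_k(t)\le3\cdot2^6$ for $k<12$. This proves the first bound in \eqref{eq:main_upper}. The second follows as well, since at most $13$ indices $k\le K+12$ satisfy $2^k>n$. The statements about $\sigma_f$ follow from \eqref{eq:dyadic}, using Cauchy--Schwarz on the terms with $2^k\le n$ for the uniform bound.
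\end{proof}

\subsection{Unions of balls}

With a larger budget, the encoder can search one of the sets $T_k$ directly. It then needs Theorem~\ref{thm:balls} only at the scales where the budget is too small.

\begin{theorem}\label{thm:unions}
Let $V$ be a budget. If $\cQ_m$ contains all unions of at most $V(m)$ balls for every $m$, then $\kappa(\cQ)\lesssim\sqrt{1+h(V)}$.
\end{theorem}
\begin{proof}
Let $G(T)=1$ and $h=h(V)$, and let $q$ be the least integer with $2^q\ge2(h+1)$. Call an index $k\ge0$ with $2^k\le n$ \textit{rich} if $\log V(2^k)>2^k/(h+1)$, and \textit{poor} otherwise. By the maximality of $h$, there are at most $h$ poor indices. If $k\ge q$ is rich, then $|T_{k-q}|\le V(2^k)$.

We define an auxiliary code. For each rich $k\ge q$, its tests numbered $2^k+1,\dots,2^{k+1}$ are used as follows. First test the $k$ sets $\bigcup_{y\in T_{k-q}}B(y,3\cdot2^{-i})$, $1\le i\le k$. This determines a radius $\rho$ with
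\begin{align*}
d_{k-q}(t)\le\rho\le2d_{k-q}(t)+3\cdot2^{-k}.
\end{align*}
Then find $y\in T_{k-q}$ with $\|t-y\|\le\rho$ by bisection, each time testing the union of the $\rho$-balls around half of the remaining candidates. Altogether this takes at most $k+2^{k-q}\le2^k$ tests. All unused tests are arbitrary balls.

Interleave this code with that of Theorem~\ref{thm:balls}. Since $V$ is nondecreasing, the result is a $\cQ$-code. Its coefficients $a'_k$ satisfy $a'_{k+2}(t)\le2a_k(t)$ for all $k$, and
\begin{align*}
a'_{k+2}(t)\lesssim2^{k/2}d_{k-q}(t)+2^{-k/2}
\end{align*}
for rich $k\ge q$. By \eqref{eq:nets}, the rich indices $k\ge q$ contribute $O(2^{q/2})$ to $\sum_ka'_{k+2}(t)$. So do the indices $-2\le k<q$, because $\diam T\le3$. By \eqref{eq:main_upper}, the poor indices contribute $O(\sqrt h)$, and those with $2^k>n$ contribute $O(1)$. Since $2^q<4(h+1)$, the claim follows from \eqref{eq:dyadic}.
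\end{proof}

\section{The lower bound for VC classes}

By Theorem~\ref{thm:balls}, for each source distribution there is a ball code that loses only a constant on average. A lower bound must therefore choose its bad point after seeing the code. We build that point one scale at a time, keeping it close to a branch of the tree.

Closeness is measured by a smoothed squared distance. For a Borel set $D\subseteq\Reals^n$, a point $c$, and $\tau>0$, let
\begin{align*}
F_\tau(c,D):=-\tau^2\ln\Pr[c+\tau g\in D]\in[0,\infty].
\end{align*}
By \eqref{eq:norm},
\begin{align}\label{eq:dist}
d(c,D)\le\tau\sqrt n+\sqrt{2F_\tau(c,D)}.
\end{align}
The main tool is the following endpoint case of Borell's reverse hypercontractive inequality \cite{Borell}. See \cite{LHV} for earlier uses of reverse hypercontractivity in coding converses.

\begin{proposition}[Borell]\label{prop:borell}
Let $0<p<1$, let $\phi\ge0$ be bounded and Borel, and put $\psi(x)=\E[\phi(\sqrt{1-p}\,x+\sqrt p\,g)]$. Then $\E[\ln\psi(g)]\ge p^{-1}\ln\E[\phi^p(g)]$.
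\end{proposition}

\noindent Let $0<\tau'<\tau$. Taking $\phi(x)=\mathbf 1_D(c+\tau x)$ and $p=(\tau'/\tau)^2$, we obtain
\begin{align}\label{eq:super}
\E\big[F_{\tau'}(c+U,D)\big]\le F_\tau(c,D)
\end{align}
for $U\sim N(0,(\tau^2-\tau'^2)I_n)$. It is essential that \eqref{eq:super} has constant one. This lets $F$ grow additively over $J$ scales, so the final distance is of order $\sqrt J$ rather than $J$.

\begin{theorem}\label{thm:lower}
Let $V$ be a budget, and suppose that $\cQ_m$ has VC dimension at most $V(m)$ for every $m$. Then there is a finite set $T\subset\Reals^n$, with at least two points, on which every $\cQ$-code $f$ satisfies
\begin{align*}
\max_{t\in T}\sigma_f(t)\gtrsim\sqrt{1+h(V)}\;G(T).
\end{align*}
\end{theorem}
\begin{proof}
Let $h=h(V)$. If $h$ is below an absolute constant, any two-point set will do, since $\sigma_f\ge\diam T$. We may therefore assume that $h$, and hence $n\ge2^{h-1}$, is large.

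\textit{The scales.} Take $h$ powers of two $m\le n$ satisfying \eqref{eq:index}. Discard those exceeding $2^{-10}n/h$, of which there are at most $11+\log h$, and keep every tenth of the rest. This leaves $m_1<\dots<m_J$ with $h/20\le J\le h$. Put $m_{J+1}=n$, $\tau_j=m_j^{-1/2}$ and $V_j=V(m_j)$. For $1\le j\le J$,
\begin{align}\label{eq:scales}
\tau_{j+1}\le\frac{\tau_j}{32},\quad\tau_j\sqrt n\ge32\sqrt J,\quad\tau_j^2\ln V_j\le\frac1J.
\end{align}

\textit{The cells.} Let $\Lambda$ be a maximal $1$-separated subset of $B(0,n)$, so that $|\Lambda|\le(2n+1)^n$. Let $R:\Reals^n\to\Lambda$ be the nearest-point map. It fixes $\Lambda$, and $\|R(x)-x\|\le1$ when $\|x\|\le n$. An \textit{$m$-cell} is a set $R^{-1}(Q_1\cap\dots\cap Q_m)$, where each $Q_i$ or its complement belongs to $\cQ_i$. Cells are Borel. By the Sauer--Shelah lemma, the number of $m$-cells is at most
\begin{align}\label{eq:cells}
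2^m(2n+2)^{nmV(m)}.
\end{align}

\textit{The set.} We construct finite sets $C_j\subset B(0,2\tau_j\sqrt n)$, $1\le j\le J$, with $1\le|C_j|\le V_j^5$ and the following property. Let $c\in C_1+\dots+C_{j-1}$ (with $c=0$ if $j=1$), let $y\in\Lambda$, and let $D$ be an $m_j$-cell with
\begin{align}\label{eq:before}
F_{\tau_j}(c,D)\le j-\tfrac14.
\end{align}
Then some $u\in C_j$ satisfies
\begin{align}\label{eq:after}
F_{\tau_{j+1}}(c+u,D)\le j,\quad\|c+u-y\|\ge\tfrac12\tau_j\sqrt n.
\end{align}

Suppose that $C_1,\dots,C_{j-1}$ have been chosen, and fix such a triple $(c,y,D)$. Let $U\sim N(0,(\tau_j^2-\tau_{j+1}^2)I_n)$. By \eqref{eq:super}, \eqref{eq:before} and Markov's inequality, $u=U$ satisfies the first condition in \eqref{eq:after} with probability at least $1/(4j)$. By the inequalities of Anderson and Chebyshev,
\begin{align*}
&\Pr\big[\|U\|>2\tau_j\sqrt n\big]+\Pr\big[\|c+U-y\|<\tfrac12\tau_j\sqrt n\big]\\
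&\qquad\le\Pr[\chi_n^2>4n]+\Pr[\chi_n^2<n/3]\le\frac{9}{2n}\le\frac1{8j},
\end{align*}
where we used $j\le1+\log n$. So, with probability at least $1/(8j)$, the vector $U$ lies in $B(0,2\tau_j\sqrt n)$ and satisfies \eqref{eq:after}.

By \eqref{eq:cells}, the natural logarithm of the number of triples is at most
\begin{align*}
5j\ln V_j+m_j+n(1+m_jV_j)\ln(2n+2)\le V_j^4,
\end{align*}
since $j,m_j\le n\le V_j$ and $n$ is large. Draw $\lceil V_j^5/2\rceil$ independent copies of $U$. The probability that some triple has no suitable copy is at most $\exp(V_j^4-V_j^5/(16j))<1$. Fix a successful draw, and let $C_j$ consist of the origin and the copies lying in $B(0,2\tau_j\sqrt n)$. (This is the usual sampling construction of a hitting set, as in \cite{HW}.)

Now define
\begin{align*}
T:=\Lambda\cap\big(C_1+\dots+C_J+B(0,5\sqrt J)\big).
\end{align*}
By \eqref{eq:scales}, $G(C_j)\le2\tau_j\sqrt{10n\ln V_j}\le7\sqrt{n/J}$. Since $G$ is monotone and additive under Minkowski sums,
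\begin{align}\label{eq:width}
G(T)\le12\sqrt{Jn}.
\end{align}

\textit{The bad point.} Fix a $\cQ$-code $f$. For a string $v$ of length $m$, the set $D(v):=\{x:f^m(R(x))=v\}$ is an $m$-cell. We choose strings $v_j$ of length $m_j$, each extending the previous one, and points $c_j\in C_1+\dots+C_j$, such that
\begin{align}\label{eq:invariant}
F_{\tau_{j+1}}(c_j,D(v_j))\le j.
\end{align}
For $j=0$, take the empty string and $c_0=0$.

Given $v_{j-1}$ and $c_{j-1}$, the set $D(v_{j-1})$ is the union of at most $2^{m_j}$ cells $D(v)$, where $v$ extends $v_{j-1}$ and has length $m_j$. Let $v_j$ index the one most likely to contain $c_{j-1}+\tau_jg$. Then
\begin{align*}
F_{\tau_j}(c_{j-1},D(v_j))\le j-1+\tau_j^2m_j\ln2\le j-\tfrac14.
\end{align*}
Choose $y_j\in T\cap D(v_j)$ if this set is nonempty, and any $y_j\in\Lambda$ otherwise. Let $u_j\in C_j$ satisfy \eqref{eq:after} for the triple $(c_{j-1},y_j,D(v_j))$, and put $c_j=c_{j-1}+u_j$. Then \eqref{eq:invariant} holds, and $\|c_j-y_j\|\ge\frac12\tau_j\sqrt n$.

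Since $\tau_{J+1}\sqrt n=1$, \eqref{eq:dist} and \eqref{eq:invariant} give a point $x\in D(v_J)$ with $\|x-c_J\|\le2+\sqrt{2J}$. As $\|c_J\|\le3\sqrt n$, we have $\|x\|\le n$. Thus $t:=R(x)$ satisfies
\begin{align*}
\|t-c_J\|\le3+\sqrt{2J}\le5\sqrt J,
\end{align*}
so $t\in T$. Moreover, $f^{m_j}(t)=v_j$ for every $j\le J$. The set $T\cap D(v_j)=A_{m_j}(t)$ is therefore nonempty, and so it contains $y_j$. Using \eqref{eq:scales},
\begin{align*}
\Delta_{m_j}(t)&\ge\|c_j-y_j\|-\sum_{i>j}\|u_i\|-\|t-c_J\|\\
&\ge\Big(\frac12-\frac2{31}-\frac5{32}\Big)\tau_j\sqrt n\ge\frac14\sqrt{\frac n{m_j}}.
\end{align*}
In particular, $T$ has at least two points. We have found $J$ values of $k$ with $a_k(t)\ge\sqrt n/4$. By \eqref{eq:dyadic} and \eqref{eq:width},
\begin{align*}
\sigma_f(t)\ge\frac{J\sqrt n}{16}\ge\frac{\sqrt J}{192}\,G(T),
\end{align*}
and $J\ge h/20$ gives the theorem.
\end{proof}

\begin{corollary}\label{cor:tight}
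Let $V$ be a budget, and let $\cQ_m$ be the class of unions of at most $V(m)$ balls. Then $\kappa(\cQ)\asymp\sqrt{1+h(V)}$.
\end{corollary}
\begin{proof}
The VC dimension of $\cQ_m$ is at most $2(n+2)V(m)\log(3V(m))\le V^6(m)$, and $h(V^6)\ge\lfloor h(V)/6\rfloor$. Apply Theorems~\ref{thm:unions} and~\ref{thm:lower}.
\end{proof}

Counting the powers of two that satisfy \eqref{eq:index} gives the following special cases.
\begin{itemize}
\item If $V\equiv N\ge n$, then $1+h(V)\asymp\log(2+n/\log N)$. Thus a single class of tests with bounded loss must have VC dimension $2^{\Omega(n)}$.
\item If $V(m)=\max\{n,2^{\alpha m}\}$ with $0<\alpha\le1$, then $1+h(V)\asymp\min\{1/\alpha,\log n\}$.
\item If $V(m)=\max\{n^c,2^{m/\log(2m)}\}$ with $c\ge1$ fixed and $n$ large, then the powers of two in $[\sqrt n,n]$ show that $h(V)\ge\lfloor\frac12\log n\rfloor$.
\end{itemize}
By the last case and Theorem~\ref{thm:balls}, ball codes have loss of order $\sqrt{\log n}$, and all classes within that budget have loss of at least this order. This includes polynomial thresholds of bounded degree, and ReLU networks of a fixed architecture of polynomial size \cite{BHLM}.

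\subsection{An explicit example}

The set in Theorem~\ref{thm:lower} is obtained by sampling and depends on $\cQ$. For balls, an explicit convex body will do. Let $B_p^n$ denote the unit ball of $\ell_p^n$.

We use a classical device from the theory of Gelfand widths. If $P$ is the orthogonal projection onto a subspace $E$ of dimension $d\le n/2$, then taking the trace shows that some standard basis vector $e$ satisfies
\begin{align}\label{eq:trace}
\|Pe\|^2\le d/n,\qquad\|e-Pe\|^2\ge1/2.
\end{align}
Cohen, Dahmen and DeVore \cite{CDD} used it to rule out uniform $\ell_2$ instance optimality in compressed sensing. Part (i) below is essentially the classical width bound, and is included for comparison.

\begin{proposition}\label{prop:explicit}
The set $T=(\log n)^{-1/2}B_1^n+n^{-1/2}B_2^n$ has $G(T)\le3$. On this set,
\begin{itemize}
\item[(i)] every code that tests only halfspaces has $\sigma_f(0)\gtrsim\log n$;
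\item[(ii)] every ball code has $\sup_t\sigma_f(t)\gtrsim\sqrt{\log n}$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $G(T)\le\sqrt{2\ln(2n)/\log n}+1\le3$. Since $\sigma_f\ge\diam T$, we may assume that $n$ is large.

For (i), let $\log n\le m\le n/2$, and let $E$ be spanned by the normals of the first $m$ halfspaces tested on input $0$. With $e$ as in \eqref{eq:trace}, the point $m^{-1/2}(e-Pe)$ lies in $A_m(0)$. Thus $a_k(0)\ge1/\sqrt2$ whenever $\log n\le2^k\le n/2$, and \eqref{eq:dyadic} applies.

For (ii), let $K=\lfloor\log n\rfloor-3$ and
\begin{align*}
\alpha_k=\frac{2^{-k/2}}{5\sqrt{\log n}},\qquad0\le k\le K.
\end{align*}
On the sphere $\|x\|^2=\sum_k\alpha_k^2$, every ball test agrees with a test $\langle b,x\rangle\ge\theta$, possibly with $b=0$. Let $\tilde f$ be the code obtained from $f$ by these replacements.

We choose orthogonal vectors $z_0,\dots,z_K$ with $\|z_k\|=\alpha_k$, starting from $E_{-1}=\{0\}$ and $z_{-1}=0$. At step $k$, put $t_k=\sum_{j<k}z_j$ and $v_k=\tilde f^{2^k}(t_k)$. Let $y_k\in T$ satisfy $f^{2^k}(y_k)=v_k$ if there is such a point, and let $y_k=0$ otherwise. Let $E_k$ be spanned by $E_{k-1}$, $z_{k-1}$, $y_k$, and the $2^k$ vectors $b$ met along $v_k$. Then
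\begin{align*}
\dim E_k\le\sum_{j=0}^k(2^j+2)\le2^{k+2}\le n/2.
\end{align*}
Take $P_k$ and $e_k$ as in \eqref{eq:trace} for $E_k$, and set $z_k=\lambda_k(e_k-P_ke_k)$, where $|\lambda_k|\le\sqrt2\alpha_k$ is determined by $\|z_k\|=\alpha_k$. Choose the sign of $\lambda_k$ so that $\lambda_kP_ke_k$ has nonpositive inner product with $\sum_{j<k}\lambda_jP_je_j$. Then
\begin{align*}
\Big\|\sum_k\lambda_ke_k\Big\|_1&\le\sqrt2\sum_k\alpha_k\le\frac1{\sqrt{\log n}},\\
\Big\|\sum_k\lambda_kP_ke_k\Big\|^2&\le\sum_k\frac{2^{k+3}\alpha_k^2}{n}\le\frac1n.
\end{align*}
Hence $t=\sum_kz_k$ belongs to $T$ and to the sphere. Since $t-t_k$ is orthogonal to $E_k$, we have $f^{2^k}(t)=\tilde f^{2^k}(t)=v_k$, so $y_k\in A_{2^k}(t)$. Since $t_k-y_k\in E_k$, we also have $\|t-y_k\|\ge\|t-t_k\|\ge\alpha_k$. Therefore
\begin{align}\label{eq:flat}
a_k(t)\ge\frac1{5\sqrt{\log n}},\qquad0\le k\le K,
\end{align}
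and \eqref{eq:dyadic} gives (ii).
\end{proof}

\noindent By \eqref{eq:flat}, the $\ell_2$ norm of $(a_k(t))_k$ in Theorem~\ref{thm:balls} cannot be replaced by the $\ell_p$ norm for any $p<2$. By (i), that theorem fails for halfspaces alone, although its code tests only $O(\log^2n)$ balls of finite radius on any input.

\end{document}
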